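# Near-optimal partitioning of sporadic tasks upon few types of processors, in polynomial time for deadlines of polylogarithmic bit length

Claude

*Autonomous unpublished manuscript*

**Abstract** Sporadic tasks are to be partitioned upon arbitrarily many processors that belong to a fixed number of unrelated types. For every fixed $\varepsilon>0$, a deterministic algorithm with speedup factor $1+\varepsilon$ is presented. It applies to EDF with arbitrary deadlines and to fixed priorities with constrained deadlines. Its running time is a polynomial in the input length times $s^{O(\log s)}$, where $s$ is the number of distinct binary orders of magnitude among the deadlines. It is therefore a polynomial-time approximation scheme whenever the deadlines have polylogarithmically many bits. The best earlier scheme for arbitrarily many processors covers only EDF on identical processors, and takes quasi-polynomial time already for deadlines of logarithmically many bits. For deadlines of unrestricted length, the new algorithm is quasi-polynomial.

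**Keywords** task partitioning · sporadic tasks · processor types · speedup bound · approximation scheme

## 1 Introduction

A heterogeneous multicore platform may have many cores, but it usually has only a few kinds of cores. We ask how well recurrent real-time tasks can be partitioned upon such a platform in polynomial time. An algorithm has *speedup factor* $\sigma$ if, whenever a schedulable partition exists, it finds one that is schedulable on processors $\sigma$ times as fast.

Baruah, Bonifaci, Bruni and Marchetti-Spaccamela [3] studied constrained-deadline tasks on unrelated processors under earliest deadline first (EDF) scheduling. They obtain speedup $1+\varepsilon$ by solving an integer linear program (ILP) in exponential time, and speedup $7.83$ in polynomial time. Their experiments indicate that instances with few processor types need less speedup. Some restriction is needed to reach $1+\varepsilon$ efficiently, since on general unrelated processors every factor below 2 is NP-hard to achieve [16].

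Two lines of work give approximation schemes for restricted cases.

- For heterogeneous platforms, polynomial-time schemes are known if the number of *processors* is constant [16], or if the number of types is constant and the deadlines are *implicit* [18].
- For arbitrarily many *identical* processors, the known schemes depend on the ratio $\Lambda=d_{\max}/d_{\min}$ of the largest to the smallest deadline. The scheme of Chen and Chakraborty [9] is polynomial for constant $\Lambda$. That of Bansal, Rutten, van der Ster, Vredeveld and van der Zwaan [2], the closest work to ours, is quasi-polynomial for polynomially bounded $\Lambda$.

Outside these cases, the known polynomial-time guarantees exceed $2.5$ even on identical processors [8,12]. For fixed priorities and constrained deadlines, the bound on identical processors is $2.84306$ [7]. The fixed-priority scheme of [10] assumes implicit deadlines and uses extra processors as well as extra speed.

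**Our results.** Let $\|I\|$ be the input length and $n$ the number of tasks. Let $s$ be the number of distinct values of $\lceil\log_2 d_i\rceil$ over the relative deadlines $d_i$. Thus $s\le\min\{n,\,2+\log_2\Lambda\}$. The first ILP of [3] needs one demand constraint per processor for each of these values.

**Theorem 1** *Fix an integer $K\ge1$ and $\varepsilon\in(0,1]$. Consider either EDF with arbitrary deadlines, or fixed-priority scheduling with constrained deadlines. There is a deterministic algorithm that, given a sporadic task system and any number of processors of at most $K$ types, either*

- *returns a partition that is schedulable at speed $1+\varepsilon$, or*
- *correctly reports that no partition is schedulable at unit speed under the chosen policy.*

*Its running time is $\|I\|^{O(1)}\,s^{O(\log s)}$, where the implied constants depend only on $K$ and $\varepsilon$.*

**Corollary 1** *For fixed $K$ and $\varepsilon$, the algorithm runs in polynomial time on instances with $s\le 2^{O(\sqrt{\log\|I\|})}$. These include all instances in which $\Lambda$ is quasi-polynomially bounded, and so all instances whose deadlines are integers of $(\log\|I\|)^{O(1)}$ bits. Periods and execution times are unrestricted.*

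On every instance the running time is at most $\|I\|^{O(1)}\Lambda^{o(1)}$, and also at most $\|I\|^{O(1)}n^{O(\log n)}$. We do not obtain a polynomial bound for all instances. Table 1 compares the results.

| Source | Platform | Policy | Speedup | Polynomial time |
|---|---|---|---|---|
| [3] | unrelated | EDF | $7.83$ | always |
| [3] | unrelated | EDF | $1+\varepsilon$ | no (solves an ILP) |
| [16] | unrelated | EDF | $1+\varepsilon$ | for a constant number of processors |
| [18] | $K$ types | EDF | $1+\varepsilon$ | for implicit deadlines |
| [9,2] | identical | EDF | $1+\varepsilon$ | for constant $\Lambda$ |
| [7] | identical | fixed priority | $2.84306$ | always |
| Theorem 1 | $K$ types | EDF, fixed priority | $1+\varepsilon$ | for $\log\Lambda\le 2^{O(\sqrt{\log\Vert I\Vert})}$ |

**Table 1** Guarantees for constrained-deadline systems, with $K$ and $\varepsilon$ fixed

**Our approach.** As in [2], we use the fact that a task's demand is close to linear at times much larger than its deadline. Tasks with very different deadlines therefore interact only through the utilization that accumulates on their processor. This utilization may arrive in many small increments, so it must be recorded on a fine grid. Recording exactly how many processors lie at each grid point gives a superpolynomial number of possibilities.

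We round these counts as well, by moving some processors to higher grid points. This seems dangerous, because one overloaded processor invalidates a partition. However, we show that the rounding does not increase an exponential potential, provided that the processors may exchange parts of their workloads and the exponent is lowered slightly. The potential controls the worst processor. For $m$ processors and $G$ grid points, the rounded counts take $O(G+\log m)$ bits instead of $O(G\log m)$. This compression, Lemma 5, is the main new ingredient.

**Outline of the paper.** Section 2 fixes the model. Section 3 reduces partitioning to bounding the costs of certain paths, which we call tracks. Section 4 proves the compression lemma. Section 5 gives an LP that builds partial solutions and a small ILP that joins them. Section 6 proves Theorem 1, and Section 7 concludes.

## 2 System model, background, and notation

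The tasks are $\tau_i$ for $i\in N=\{1,\dots,n\}$, and the processors are $\pi_j$ for $j\in M=\{1,\dots,m\}$. Task $\tau_i$ has a period $p_i$ and a relative deadline $d_i$, both positive rationals. Its worst-case execution time $c_{i,j}$ on $\pi_j$ is a positive rational or $\infty$, and depends on $j$ only through the type of $\pi_j$. Deadlines are *constrained* if $d_i\le p_i$ for all $i$. At most $n$ processors of each type are useful, so we assume $m\le Kn$.

Write $u_{i,j}=c_{i,j}/p_i$ and $u_j(S)=\sum_{i\in S}u_{i,j}$. The demand and request bound functions are

$$\mathrm{dbf}_j(\tau_i,t)=\max\Big\{0,\Big\lfloor\frac{t-d_i}{p_i}\Big\rfloor+1\Big\}\,c_{i,j},\qquad \mathrm{rbf}_j(\tau_i,t)=\Big\lceil\frac t{p_i}\Big\rceil c_{i,j}.$$

Scheduling is preemptive. We use two standard characterizations for a task set $S$ on $\pi_j$ running at speed $\sigma$.

- $S$ is EDF-schedulable if and only if $\sum_{i\in S}\mathrm{dbf}_j(\tau_i,t)\le\sigma t$ for all $t>0$ [4].
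- For constrained deadlines, the deadline-monotonic (DM) order is an optimal fixed-priority order [15]. The set $S$ is DM-schedulable if and only if for each $i\in S$ some $t\in(0,d_i]$ satisfies $\sum_{i'}\mathrm{rbf}_j(\tau_{i'},t)\le\sigma t$. The sum ranges over $i$ and the higher-priority tasks of $S$ [14].

Under either policy, schedulability at speed $\sigma$ implies

$$u_j(S)\le\sigma\qquad\text{and}\qquad\sum_{i\in S:\,d_i\le t}c_{i,j}\le\sigma t\quad\text{for all }t>0.\tag{1}$$

Throughout, $O(\cdot)$ hides constants depending on $K$ and $\varepsilon$. Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector. Let $\delta$ be the largest integer power of two with $\delta\le\varepsilon/20$, and put

$$Q=1/\delta,\qquad \gamma=\delta^2/8,\qquad W=mQ.$$

## 3 From task partitioning to tracks

### 3.1 Layers and checkpoints

Divide the positive axis into the blocks $(\delta^{1-a},\delta^{-a}]$, $a\in\mathbb Z$. Retain each block that contains a deadline or directly follows such a block. Then retain further blocks after the last one until their number is a power of two, $T=2^H$.

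The retained blocks, in increasing order, are the *layers* $1,\dots,T$. At most $s$ blocks contain a deadline, so $2\le T\le4s$. Let $N_k$ be the set of tasks with deadline in layer $k$, and put $N_0=\emptyset$. Note that $N_T=\emptyset$.

The *checkpoints* of a layer $(t_0,t_0/\delta]$ are the multiples of $\delta t_0$ in it. There are $D=\delta^{-2}-\delta^{-1}$ of them. For $t$ in layer $k$, call the tasks of layers $1,\dots,k-2$ *old*. The construction has three properties.

- If $t$ lies in a layer, that layer has a checkpoint in $[t,(1+\delta)t]$.
- If $t$ lies in a layer, every old task has $d_i\le\delta t$.
- If $t$ lies in no layer, every task with $d_i\le t$ has $d_i\le\delta t$.

To treat the two policies together, we define a set $R$ of *options* and numbers $\psi_{i,j}(t,\rho)$ for $\rho\in R$.

- For EDF, let $R=\{1\}$ and $\psi_{i,j}(t,1)=\mathrm{dbf}_j(\tau_i,t)/t$.
- For DM, let $R=\delta\mathbb Z\cap[\frac12,1]$. Let $\psi_{i,j}(t,\rho)=\mathrm{rbf}_j(\tau_i,\rho t)/(\rho t)$ if $d_i\le t$, and $0$ otherwise.

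For a checkpoint $t$ of layer $k$, define

$$\mathrm{load}_j(S,t,\rho)=\sum_{i\in S\text{ old}}u_{i,j}+\sum_{i\in S\cap(N_{k-1}\cup N_k)}\psi_{i,j}(t,\rho).$$

Call $S$ *$\beta$-bounded* on $\pi_j$ if $u_j(S)\le\beta$ and every checkpoint $t$ has an option $\rho$ with $\mathrm{load}_j(S,t,\rho)\le\beta$. The EDF part of the next lemma is a variant of the approximations in [9,2].

**Lemma 1** *(a) A set that is schedulable at unit speed is $(1+2\delta)$-bounded. (b) For $\beta>0$, a $\beta$-bounded set is schedulable at speed $(1+\delta)\beta/(1-3\delta)$.*

*Proof* We omit the index $j$.

(a) By (1), $u(S)\le1$. Fix a checkpoint $t$. Under EDF, an old task has $\mathrm{dbf}(\tau_i,t)\ge u_i(t-d_i)\ge(1-\delta)u_it$. The load is therefore at most $\sum_{i\in S}\mathrm{dbf}(\tau_i,t)/t+\delta u(S)\le1+\delta$.

Under DM, let $S'=\{i\in S:d_i\le t\}$. If $S'$ is empty, the load is zero. Otherwise its lowest-priority task provides $t'\in(0,t]$ with $\sum_{i\in S'}\mathrm{rbf}(\tau_i,t')\le t'$. Since rbf is subadditive, integer multiples of $t'$ satisfy the same inequality, so we may assume $t'\in[t/2,t]$.

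Let $\rho$ be the largest option with $\rho t\le t'$. Then $t'\le(1+2\delta)\rho t$. Since $u_i\le\mathrm{rbf}(\tau_i,\rho t)/(\rho t)$, the load is at most $t'/(\rho t)\le1+2\delta$.

(b) Let $\sigma<\infty$ be the infimum of the speeds at which $S$ is schedulable. Both $\mathrm{dbf}(\tau_i,t)$ and $\mathrm{rbf}(\tau_i,t)$ are at most $u_it+c_i$. By (1), the tasks of $S$ with $d_i\le\delta t$ have total execution time at most $\sigma\delta t$.

Under EDF, the total demand is therefore at most $(\beta+\delta\sigma)t$ whenever $t$ is a checkpoint or lies in no layer. By monotonicity, it is at most $(1+\delta)(\beta+\delta\sigma)t$ for every $t$.

Under DM, fix $i\in S$, a checkpoint $t\in[d_i,(1+\delta)d_i]$, and an option $\rho$ with load at most $\beta$. The tasks of $S$ with deadline at most $t$ have total request at most
$$\beta\rho t+\sigma\delta t\le(\beta+2\delta\sigma)\rho t$$
at time $\rho t$. The same bound holds at the earlier time $\rho t/(1+\delta)\le d_i$. So $\tau_i$ meets its deadlines at speed $(1+\delta)(\beta+2\delta\sigma)$.

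In both cases $\sigma\le(1+\delta)(\beta+2\delta\sigma)$. As $2\delta(1+\delta)<3\delta$, we get $\sigma<(1+\delta)\beta/(1-3\delta)$. □

### 3.2 Rows, plans and tracks

We describe a processor between two consecutive layers by a *state* $x=(\kappa,q,\ell,\boldsymbol\rho,\mathbf r)$, which consists of:

- its type $\kappa$;
- a *phase* number $q\in\{0,\dots,Q\}$;
- a *level* $\ell\in\delta^2\mathbb Z\cap[0,1+\delta]$, meant to bound its utilization up to the end of the current phase;
- options $\boldsymbol\rho\in R^D$ for the checkpoints of the coming layer;
- a vector $\mathbf r\in(\delta\mathbb Z\cap[0,2])^D$, meant to bound the load that earlier tasks put on those checkpoints.

There are $O(1)$ states. A state is *initial* if $q=0$, $\ell=0$ and $\mathbf r=\mathbf 0$.

A *transition* is a pair $(x,x')$ of states with the same type, of one of two kinds. Primes mark the components of $x'$.

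- It *continues* a phase if $q'=q\ge1$ and $\ell'=\ell$. Its *offset* is then $0$.
- It *opens* a phase if $q'=q+1$ and $\ell'\ge\ell$. Its offset is then $2-(\ell'-\ell)$.

The offset converts the utilization budget $\ell'-\ell$ of a phase into a common budget of 2.

Let $i\in N_k$, and let $\pi_j$ be any processor of type $\kappa$. The vector $\mathbf a_i(x,x')$ has $2D$ entries. The first $D$ are the values of $\psi_{i,j}$ at the checkpoints of layer $k$, with options $\boldsymbol\rho$. The last $D$ are its values at the checkpoints of layer $k+1$, with options $\boldsymbol\rho'$. The corresponding capacity vector is

$$\mathrm{cap}(x,x')=\big((1+5\delta)\mathbf 1-\mathbf r,\ \ \mathbf r'-\ell\mathbf 1\big).$$

A *row* of layer $k$ consists of a transition $(x,x')$, a *charge* $y>0$ and a set $S\subseteq N_k$. It is *exact* if

$$\sum_{i\in S}\mathbf a_i(x,x')\le\mathrm{cap}(x,x'),\qquad u_j(S)\le y,\tag{2}$$

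and *admissible* if

$$\sum_{i\in S}\mathbf a_i(x,x')\le\mathrm{cap}(x,x')+\delta\mathbf 1,\qquad u_j(S)\le(1+\delta)y.\tag{3}$$

Each row has $Q$ *segments*, numbered $1,\dots,Q$. Segment $a$ has left label $(a,x)$ and right label $(a,x')$. Segment $q'$ is *active*, and its cost is $y$ plus the offset. Every other segment costs $\gamma/T$.

A *plan* for an interval of layers consists of:

- for each layer $k$ of the interval, $m$ admissible rows whose sets partition $N_k$;
- for each two consecutive layers, a bijection between their segments that joins each right label to an equal left label.

If the interval contains layer 1, the rows of that layer must start in initial states, with one row of the appropriate type for each processor.

The bijections join the segments into $W$ paths, called *tracks*. The cost of a track is the sum of its segment costs. Its left and right labels are the labels at its two ends.

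**Lemma 2** *From a plan for all $T$ layers in which every track costs at most $2+\delta^2$, one can compute in polynomial time a partition that is schedulable at speed $1+\varepsilon$.*

*Proof* Consider a row of layer $k<T$ that ends in a state $x$ of phase $q$. Its active segment is joined to segment $q$ of some row that starts in $x$. Call that row its successor. Distinct rows have distinct successors, so the rows form $m$ chains, each of a single type. Give the tasks of each chain to a separate processor of that type.

Fix a chain with states $x_0,\dots,x_T$ and levels $\ell_0,\dots,\ell_T$. The rows that end in a given phase are consecutive, and the first of them opens the phase. Their active segments lie on one track. Hence, if the phase raises the level from $\ell$ to $\ell'$, its charges sum to at most $\ell'-\ell+\delta^2$.

Let $U_k$ be the chain's utilization in layers $1,\dots,k$. There are at most $Q$ phases, so (3) gives

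$$U_k\le(1+\delta)(\ell_k+Q\delta^2)\le\ell_k+3\delta.$$

In particular $U_T\le1+4\delta$.

Take a checkpoint of layer $k\ge2$, with the option and the entry $r$ of $\mathbf r$ that $x_{k-1}$ specifies for it. By (3) for the rows of layers $k-1$ and $k$, its load is at most

$$(\ell_{k-2}+3\delta)+(r-\ell_{k-2}+\delta)+(1+5\delta-r+\delta)=1+10\delta.$$

For $k=1$ only the last term occurs, with $r=0$. The chain's task set is thus $(1+10\delta)$-bounded. By Lemma 1(b), it is schedulable at speed $(1+\delta)(1+10\delta)/(1-3\delta)\le1+20\delta\le1+\varepsilon$. □

**Lemma 3** *Suppose that a partition $S_1,\dots,S_m$ is schedulable at unit speed. Then for each $j$ there are states $x_{j,0},\dots,x_{j,T}$ of the type of $\pi_j$, with $x_{j,0}$ initial, and exact rows with transitions $(x_{j,k-1},x_{j,k})$ and sets $S_j\cap N_k$, such that:*

- *every segment costs at least $\gamma/T$;*
- *for each $j$ and $q$, the segments numbered $q$ in the rows of $\pi_j$ cost at most $2+\gamma$ in total.*

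*Proof* Fix $j$. Put $v_k=u_j(S_j\cap N_k)$ and $U_k=v_1+\dots+v_k\le1$.

The first phase starts at layer 1. A phase starting at layer $a$ ends at the largest $b\le T$ with $v_{a+1}+\dots+v_b\le\delta$. For every phase but the last, $v_{a+1}+\dots+v_{b+1}>\delta$. These sums have disjoint ranges, so there are at most $Q$ phases.

When a phase opens, raise the level by the phase's total utilization, rounded up to a multiple of $\delta^2$. The level $\ell_k$ after layer $k$ then satisfies

$$\ell_k\le\min\{1,\,U_k+\delta\}+Q\delta^2=\min\{1+\delta,\ U_k+2\delta\}.$$

For $k<T$, let the options in $x_{j,k}$ be those given by Lemma 1(a) for layer $k+1$. For $1\le k<T$, define the entry of $\mathbf r$ for a checkpoint $t$ with option $\rho$ as
$$\ell_{k-1}+\sum_{i\in S_j\cap N_k}\psi_{i,j}(t,\rho),$$
rounded up to a multiple of $\delta$. In $x_{j,T}$ take arbitrary options and $\mathbf r=2\cdot\mathbf 1$. The last $D$ capacity constraints in (2) then hold in every row.

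Adding the contribution of $S_j\cap N_{k+1}$ to an entry of $\mathbf r$ in $x_{j,k}$, for $0\le k<T$, gives at most $\mathrm{load}_j(S_j,t,\rho)+3\delta\le1+5\delta$. This proves the first $D$ constraints. It also shows that the entries of $\mathbf r$ are at most 2.

Give the row of layer $k$ the charge $v_k+\gamma/T$. If phase $q$ exists, the segments numbered $q$ cost in total $\gamma$ plus the offset and the utilization of that phase. This is at most $2+\gamma$. Otherwise they cost $\gamma$. □

## 4 Compressing histograms of costs

Let $\alpha=1+\gamma/(H+1)$, and define

$$g_b=\frac{\gamma}{T}\,\alpha^{b-1}\qquad(b\ge1).$$

Let $G$ be the least index with $g_G\ge3$. Then $G=O(\log^2T)$. We call $g_1,\dots,g_G$ the *grid values*. Also put

$$\lambda=\gamma^{-1}\ln W,\qquad L=42G+25\gamma^{-1}\lceil\log_2W\rceil.$$

A *histogram* is a vector $(h_1,\dots,h_G)$ of nonnegative integers with sum at most $W$. The entry $h_b$ counts the occurrences of $g_b$.

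A histogram is *compact* if its entries with $b<G$ can be written as $h_b=a_b2^{t_b}$, with nonnegative integers $a_b,t_b$ and $t_0=0$, so that

$$\sum_{b=1}^{G-1}\Big(\log_2(1+a_b)+|t_b-t_{b-1}|\Big)\le L.\tag{4}$$

**Lemma 4** *There are $m^{O(1)}2^{O(G)}$ compact histograms, and they can be listed within a time bound of the same form.*

*Proof* Encode each $a_b$ by a self-delimiting string of $O(1+\log(1+a_b))$ bits. Encode each $t_b-t_{b-1}$ in unary with a sign, and $h_G$ in binary. By (4), this takes $O(G+L)=O(G+\log m)$ bits. It suffices to try all strings of at most that length. □

The next lemma replaces a list of costs by larger costs with a compact histogram. After a rearrangement, this is no worse for any given weighted exponential sum than multiplying every cost by $\alpha^2$.

**Lemma 5 (compression)** *Let $Z$ be a set of at most $W$ indices, with costs $w_z\in[g_1,g_G]$ and weights $\omega_z>0$. Let $0<\mu\le2\lambda$. There are grid values $\hat w_z$ and a permutation $f$ of $Z$ such that:*

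*(i) $\hat w_z\ge w_{f(z)}$ for every $z\in Z$;*

*(ii) $\sum_{z}\omega_z\exp(\mu\hat w_z)\le\sum_z\omega_z\exp(\mu\alpha^2w_z)$;*

*(iii) the histogram of the values $\hat w_z$ is compact.*

*Proof* Number the indices $1,\dots,|Z|$ by nonincreasing weight. Choose $f$ so that $w_{f(1)}\le w_{f(2)}\le\cdots$. Let $\beta_z$ be the least $b$ with $g_b\ge w_{f(z)}$. Then $g_{\beta_z+1}\le\alpha^2w_{f(z)}$.

Put $\varphi_b=\exp(\mu g_b)$ and $\Delta_b=\varphi_{b+1}-\varphi_b$. The sequence $\varphi_b$ is increasing and convex, so the $\Delta_b$ are positive and nondecreasing. Define

$$C_b=|\{z:\beta_z\le b\}|,\qquad F(v)=\sum_{z\le v}\Delta_{\beta_z}.$$

Thus $F(v)$ is the increase in $\sum_{z\le v}\varphi_{\beta_z}$ when each cost moves up one grid step. We use it as a budget for rounding the cumulative counts $C_b$ downward.

*Construction.* Let $B=\{b<G:C_b>0\}$. For $b\in B$, let $e_b=\lfloor\log_2F(C_b)\rfloor$. These numbers are nondecreasing. They divide $B$ into *groups* of consecutive indices with equal $e_b$. Let $\nu_b$ be the size of the group containing $b$, and set

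$$\xi_b=\frac{2^{e_b}}{4\nu_b\Delta_b},\qquad t_b=\big\lfloor\log_2\max\{1,\xi_b\}\big\rfloor.$$

For $b<G$ outside $B$, set $t_b=0$. Starting from $\hat C_0=0$, define for $b=1,\dots,G-1$

$$a_b=\Big\lfloor\frac{C_b-\hat C_{b-1}}{2^{t_b}}\Big\rfloor,\qquad\hat C_b=\hat C_{b-1}+a_b2^{t_b}.$$

Finally, put $\hat C_G=|Z|$. The sequence $\hat C_b$ is nondecreasing, and

$$0\le C_b-\hat C_b\le2^{t_b}-1\quad(b<G),\qquad 2^{t_b}-1\le\xi_b\quad(b\in B).\tag{5}$$

Let $\hat\beta_z=\min\{b:\hat C_b\ge z\}$ and $\hat w_z=g_{\hat\beta_z}$. Since $\hat C_b\le C_b$, we have $\hat\beta_z\ge\beta_z$. This proves (i).

*Proof of (ii).* We claim that for every $v\le|Z|$,

$$\sum_{z\le v}\big(\varphi_{\hat\beta_z}-\varphi_{\beta_z}\big)\le F(v).\tag{6}$$

The condition $\beta_z\le b<\hat\beta_z$ is equivalent to $\hat C_b<z\le C_b$. By (5), the left side of (6) therefore equals

$$\sum_{b\in B}\Delta_b\,\big|\{z\le v:\hat C_b<z\le C_b\}\big|\ \le\sum_{b\in B:\ \hat C_b<v}\Delta_b\xi_b.$$

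If the last sum is empty, (6) holds. Otherwise let $b^*$ be its largest index, and let $e^*=e_{b^*}$. A group with exponent $e$ contributes at most $2^e/4$. So the whole sum is at most $2^{e^*}/2$.

On the other hand, $\Delta_{\beta_z}\le\Delta_{b^*}$ for all $z\le C_{b^*}$. Hence

$$F(v)\ge F(\hat C_{b^*})\ge F(C_{b^*})-\xi_{b^*}\Delta_{b^*}\ge\tfrac34\,2^{e^*}.$$

This proves (6), which can be rewritten as $\sum_{z\le v}\varphi_{\hat\beta_z}\le\sum_{z\le v}\varphi_{\beta_z+1}$. Multiply this by $\omega_v-\omega_{v+1}\ge0$, where $\omega_{|Z|+1}=0$, and sum over $v$. We obtain

$$\sum_z\omega_z\varphi_{\hat\beta_z}\le\sum_z\omega_z\varphi_{\beta_z+1}\le\sum_z\omega_z\exp(\mu\alpha^2w_{f(z)})\le\sum_z\omega_z\exp(\mu\alpha^2w_z).$$

The last step is the rearrangement inequality.

*Proof of (iii).* The histogram has entries $a_b2^{t_b}$ for $b<G$, so we must verify (4). Write $x_+=\max\{x,0\}$, and let $V=\sum_{b<G}(t_{b-1}-t_b)_+$.

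A term of $V$ can be positive only if $b-1$ and $b$ both lie in $B$. It is then at most $1+(\log_2(\xi_{b-1}/\xi_b))_+$. Within a group, $\xi_{b-1}/\xi_b=\Delta_b/\Delta_{b-1}$. At the first index of a group, this ratio is at most $\nu_b\Delta_b/\Delta_{b-1}$. The group sizes sum to at most $G$, so

$$V\le2G+\log_2(\Delta_G/\Delta_1).$$

By the mean value theorem and $g_{G+1}\le3\alpha^2\le4$,

$$\Delta_G/\Delta_1\le\alpha^{G-1}\exp(\mu g_{G+1})\le2^G\,W^{8/\gamma}.$$

Therefore $V\le3G+8\gamma^{-1}\log_2W$.

For $b\in B$ we have $\xi_b\le F(C_b)/\Delta_b\le W$. So every $t_b$ is at most $\log_2W$, and

$$\sum_{b<G}|t_b-t_{b-1}|=2V+t_{G-1}\le2V+\log_2W.\tag{7}$$

Outside $B$ we have $a_b=0$. For $b\in B$, inequality (5) and $2^{t_b}\ge\xi_b/2$ give $a_b\le\zeta_b+2^{t_{b-1}-t_b}$, where

$$\zeta_b=\frac{2(C_b-C_{b-1})}{\xi_b}=8\nu_b\,\frac{F(C_b)-F(C_{b-1})}{2^{e_b}}.$$

Within a group of size $\nu$ and exponent $e$, the differences $F(C_b)-F(C_{b-1})$ sum to less than $2^{e+1}$. The $\zeta_b$ of that group thus sum to at most $16\nu$, and so $\sum_{b\in B}\zeta_b\le16G$. Since $\log_2(1+a_b)\le2\zeta_b+1+(t_{b-1}-t_b)_+$, we get

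$$\sum_{b<G}\log_2(1+a_b)\le33G+V.\tag{8}$$

Adding (7) and (8) gives at most $33G+3V+\log_2W\le L$. □

The family of compact histograms does not depend on the weights. The algorithm can therefore enumerate it without knowing them.

## 5 Building and joining plans

### 5.1 An LP for a single layer

A single layer is a packing problem of constant dimension. We use slots for large tasks, as Bonifaci and Wiese do [6], and the bucket rounding of Shmoys and Tardos [17] for small ones.

**Lemma 6** *There are a set of $O(1)$ patterns, a rule assigning a pattern to each exact row, and a polynomial-time procedure with the following properties.*

*The input is a layer $k$ and $m$ triples (transition, pattern, charge). The procedure either fails, or returns $m$ admissible rows with the given transitions and charges whose sets partition $N_k$. It succeeds whenever there are $m$ exact rows whose sets partition $N_k$, with the given transitions and patterns, and with charges no larger than the given ones.*

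*Proof* Put
$$D'=2D+1,\qquad \eta=\frac{\delta}{6D'},\qquad \Omega=(1+1/\eta)^{D'},\qquad \theta=\frac{\delta}{2(2D'+\Omega)}.$$

For a transition $(x,x')$ and a charge $y$, task $i$ has the vector $\mathbf v_i=(\mathbf a_i(x,x'),\,u_{i,j}/y)$, where $\pi_j$ has the type of $x$. The capacity is $\mathbf b=(\mathrm{cap}(x,x'),1)\le2\cdot\mathbf 1$. A row is exact if its vectors sum to at most $\mathbf b$, and admissible if they sum to at most $\mathbf b+\delta\mathbf 1$. Call a task *small* for the row if $\|\mathbf v_i\|_\infty\le\theta$, and *large* otherwise.

A *pattern* is a list of at most $2D'/\theta$ vectors from $(\theta^2\mathbb Z\cap[0,2])^{D'}$, called *slots*. An exact row has at most $2D'/\theta$ large tasks. Its pattern consists of their vectors, rounded up coordinatewise to multiples of $\theta^2$. This rounding adds at most $2D'\theta$ to each coordinate of the sum.

Given the $m$ triples, consider the following LP. A task may be assigned fractionally to any slot that dominates its vector for that slot's row. It may also be assigned directly to any row for which it is small. The constraints are:

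- every task is assigned to a total extent of 1;
- every slot receives a total of at most 1;
- in every row, the sum of the slot vectors and the fractionally assigned small vectors is at most $\mathbf b+2D'\theta\mathbf 1$.

Raising a charge only decreases the task vectors. Exact rows as in the statement therefore give a feasible solution. The procedure fails only if the LP is infeasible.

To round a solution, fix a row, and let $X_i$ be the amounts assigned directly to it. Classify its small tasks by their *direction*, the vector $\mathbf v_i/\|\mathbf v_i\|_\infty$ rounded up to multiples of $\eta$. There are at most $\Omega$ directions.

For each direction, list the tasks by nonincreasing norm. Pour their amounts into consecutive buckets of capacity 1, splitting a task between two buckets when necessary. Doing this in all rows gives a fractional matching of all tasks to slots and buckets. Hence there is an integral matching of all tasks within its support, and we compute one.

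The task matched to a first bucket has norm at most $\theta$. The task matched to a later bucket has norm at most the average in the preceding bucket, which is full. In each direction, the total norm thus exceeds the fractional total by at most $\theta$.

If $\mathbf e$ is the direction of task $i$, then $\mathbf e\le\mathbf 1$ and
$$\mathbf v_i\le\|\mathbf v_i\|_\infty\,\mathbf e\le\mathbf v_i+\eta\|\mathbf v_i\|_\infty\mathbf 1.$$
The row constraint also implies $\sum_iX_i\|\mathbf v_i\|_\infty\le3D'$. Consequently the vectors matched to the row's buckets sum to at most $\sum_iX_i\mathbf v_i+(3D'\eta+\Omega\theta)\mathbf 1$. Including the slots, the row exceeds $\mathbf b$ by at most $2D'\theta+3D'\eta+\Omega\theta=\delta$ in each coordinate. □

### 5.2 An ILP for joining two plans

A *profile* $P$ specifies a histogram $P(\chi,\chi')$ for every ordered pair of labels, with $W$ entries counted in total.

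A plan *realizes* $P$ if its tracks can be marked with grid values, each at least the cost of its track, so that the marks of the tracks from $\chi$ to $\chi'$ have histogram $P(\chi,\chi')$. We store the marks with the plan.

Given profiles $P^1$, $P^2$ and $P$, we define an ILP. It has a nonnegative integer variable $X(\chi,\chi',\chi'',b_1,b_2,b)$ for all labels $\chi,\chi',\chi''$ and all grid indices with $g_{b_1}+g_{b_2}\le g_b$. Its constraints are

$$\sum_{\chi'',b_2,b}X(\chi,\chi',\chi'',b_1,b_2,b)=P^1(\chi,\chi')_{b_1}\qquad\forall\,\chi,\chi',b_1,\tag{9a}$$

$$\sum_{\chi,b_1,b}X(\chi,\chi',\chi'',b_1,b_2,b)=P^2(\chi',\chi'')_{b_2}\qquad\forall\,\chi',\chi'',b_2,\tag{9b}$$

$$\sum_{\chi',b_1,b_2}X(\chi,\chi',\chi'',b_1,b_2,b)=P(\chi,\chi'')_{b}\qquad\forall\,\chi,\chi'',b.\tag{9c}$$

To solve it, we combine the support bound of Eisenbrand and Shmonin [11] with a halving argument in the style of Jansen and Rohwedder [13].

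**Lemma 7** *ILP (9) can be solved in time $2^{O(G)}m^{O(1)}$. Given a solution, and plans for two adjacent intervals that realize $P^1$ and $P^2$, one can construct in polynomial time a plan for their union that realizes $P$.*

*Proof* Each unit of a variable joins a left track marked $g_{b_1}$ to a right track marked $g_{b_2}$ at their common label $\chi'$, and marks the result $g_b$. By (9a) and (9b), this uses every track exactly once. By (9c), the new plan realizes $P$.

For the running time, write (9) as $AX=\mathbf h$. There are $E=O(G)$ equations. Each column of $A$ has three entries equal to 1 and all others 0. The entries of $\mathbf h$ are at most $W$.

Suppose that the ILP is feasible, and let $X$ be a solution of minimum support size $v$. Distinct subsets of the support have distinct column sums. Otherwise, two disjoint nonempty subsets would have equal sums. Subtracting the least value of $X$ on the first from all its variables, and adding it to all variables of the second, would shrink the support. Hence

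$$2^v\le\binom{3v+E}{E}\le\big(\mathrm e\,(3v/E+1)\big)^E,$$

which forces $v\le6E$.

Let $\mathcal V$ be the set of nonnegative integer vectors of dimension $E$ with coordinate sum at most $18E$. It has at most $2^{19E}$ elements. By dynamic programming on the coordinate sum, compute the subset $\mathcal V'$ of those that are sums of columns of $A$, repetitions allowed.

Put $\mathbf h^{(a)}=A\lfloor X/2^a\rfloor$. Then $\mathbf h^{(0)}=\mathbf h$, and $\mathbf h^{(a)}=\mathbf 0$ for $a=\lfloor\log_2W\rfloor+1$. The support bound gives

$$\lfloor\mathbf h/2^a\rfloor-\mathbf h^{(a)}\in\mathcal V,\qquad\mathbf h^{(a)}-2\mathbf h^{(a+1)}\in\mathcal V'.$$

Conversely, any sequence with these properties yields a solution, because $\mathbf h=\sum_a2^a(\mathbf h^{(a)}-2\mathbf h^{(a+1)})$. There are at most $|\mathcal V|$ candidates for each $\mathbf h^{(a)}$. A path search therefore finds such a sequence within the stated time. □

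## 6 The approximation scheme

### 6.1 The algorithm

Arrange the layers as the leaves of a complete binary tree. A node of height $h$ is an interval of $2^h$ layers. For every node we compute a table of profiles, each stored with one plan that realizes it. This is the usual merge-and-reduce arrangement, which goes back to [5].

1. **Leaves.** For layer $k$, enumerate all ways of giving a compact histogram to each pair (transition, pattern), with $m$ entries counted in total. An occurrence of $g_b$ stands for a triple whose charge is $g_b$ minus the offset of the transition. Discard the choice if some charge is not positive, or if $k=1$ and the condition on initial states and types fails. Otherwise run the procedure of Lemma 6. If it succeeds, its rows form a plan whose segment costs are all grid values. Use these costs as marks, and store the resulting profile.

2. **Internal nodes.** Solve (9) for every $P^1$ in the left child's table, every $P^2$ in the right child's table, and every profile $P$ whose histograms are all compact. When (9) is feasible, store $P$ with the plan given by Lemma 7.

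3. **Root.** If some stored profile uses only grid values of at most $2+\delta^2$, apply Lemma 2 to its plan and return the partition. Otherwise report that no partition is schedulable at unit speed.

### 6.2 Analysis

We use an exponential potential of the kind familiar from online load balancing [1]. It appears only in the analysis.

**Lemma 8** *If some partition is schedulable at unit speed, the root table contains a profile that uses only grid values of at most $2+\delta^2$.*

*Proof* Take the states and exact rows of Lemma 3. Let $Z=M\times\{1,\dots,Q\}$, so that $|Z|=W$. For $z=(j,q)$ and $0\le k\le T$, define the label $\chi_z(k)=(q,x_{j,k})$. These labels stay fixed throughout the proof. Put

$$\lambda_h=\lambda\,\alpha^{2(H-h)}\qquad(h=-1,0,\dots,H).$$

Then $\lambda_{h-1}=\alpha^2\lambda_h$ and $\lambda\le\lambda_h\le\exp(2\gamma)\lambda\le2\lambda$.

We maintain a partition $\mathcal J$ of the layers into tree nodes. We also maintain numbers $w_z(J)\ge g_1$ for $z\in Z$ and $J\in\mathcal J$. Every node in $\mathcal J$ is of one of two kinds.

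- A *raw* node is a single layer $k$. Here $w_{(j,q)}(J)$ is the cost of segment $q$ in the exact row of $\pi_j$ for that layer. We put $\lambda(J)=\lambda_{-1}$.
- A *finished* node is an interval $J=[k_1,k_2]$ of height $h$ for which all $w_z(J)$ are grid values. Moreover, the profile that counts the triples $(\chi_z(k_1-1),\chi_z(k_2),w_z(J))$ is in the table of $J$. We put $\lambda(J)=\lambda_h$.

Define

$$\Phi=\sum_{z\in Z}\exp\Big(\sum_{J\in\mathcal J}\lambda(J)\,w_z(J)\Big).$$

Initially all layers are raw, and Lemma 3 gives $\Phi\le W\exp(\lambda_{-1}(2+\gamma))$. We will never increase $\Phi$. Since $\lambda(J)\ge\lambda$, every $z$ then satisfies, at all times,

$$\sum_{J\in\mathcal J}w_z(J)\le\frac{\ln\Phi}{\lambda}\le\gamma+\exp(2\gamma)(2+\gamma)\le2+8\gamma=2+\delta^2.\tag{10}$$

In particular, all costs to which we apply Lemma 5 below lie in $[g_1,g_G]$.

*Finishing a raw layer $J$.* Each row has one active segment, so $m$ indices $z$ are active in this layer. Classify them by the transition and pattern of their rows. Apply Lemma 5 to each class, with costs $w_z(J)$, with $\mu=\lambda_0$, and with weights

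$$\omega_z=\exp\Big(\sum_{J'\in\mathcal J\setminus\{J\}}\lambda(J')\,w_z(J')\Big).$$

Replace $w_z(J)$ by $\hat w_z$ for the active indices. The others keep the value $\gamma/T=g_1$.

By Lemma 5(iii), Step 1 enumerates the resulting histograms. By (i), the value $\hat w_z$ is at least the active cost of the exact row belonging to $f(z)$. That row has the same transition and pattern. The charge derived from $\hat w_z$ is therefore positive and at least the charge of that row. Since $f$ permutes each class, the procedure of Lemma 6 succeeds. The profile that it stores is the one counted by the new numbers, so $J$ is now finished.

By (ii) and $\alpha^2\lambda_0=\lambda_{-1}$, the contribution of each class to $\Phi$ does not increase. The contribution of an inactive index does not increase either, as $\lambda_0\le\lambda_{-1}$.

*Merging finished siblings $J_1,J_2$.* Let their parent be $J=[k_1,k_2]$, of height $h$, and let $k$ be the last layer of $J_1$. Put $w_z=w_z(J_1)+w_z(J_2)$. Classify all indices by the pair $(\chi_z(k_1-1),\chi_z(k_2))$. Apply Lemma 5 to each class, with $\mu=\lambda_h$ and weights

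$$\omega_z=\exp\Big(\sum_{J'\in\mathcal J\setminus\{J_1,J_2\}}\lambda(J')\,w_z(J')\Big).$$

Replace $J_1$ and $J_2$ by $J$, and set $w_z(J)=\hat w_z$. Let $P$ be the profile counted by these numbers. Its histograms are compact by (iii).

For each $z$, add one unit to the variable of (9) with labels
$$\chi_{f(z)}(k_1-1),\quad\chi_{f(z)}(k),\quad\chi_{f(z)}(k_2)$$
and with grid values $w_{f(z)}(J_1)$, $w_{f(z)}(J_2)$ and $\hat w_z$. This variable exists by (i). Constraints (9a) and (9b) hold because $f$ is a permutation. Constraint (9c) holds because $z$ and $f(z)$ have the same outer labels. Hence Step 2 stores $P$, and $J$ is finished. By (ii) and $\alpha^2\lambda_h=\lambda_{h-1}$, the potential does not increase.

Finish all layers, and then merge siblings until only the root remains. Its profile is in the root table, and (10) bounds all its grid values by $2+\delta^2$. □

*Proof of Theorem 1* By Lemmas 6 and 7, every stored profile is realized by its stored plan. By Lemma 2, any returned partition is therefore schedulable at speed $1+\varepsilon$. By Lemma 8, a negative report is correct.

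There are $O(1)$ labels, transitions and patterns. By Lemma 4, every enumeration and every table thus has size $m^{O(1)}2^{O(G)}$. The tree has $2T-1$ nodes, and all checkpoints and grid values are rationals of polynomial length. With Lemmas 6 and 7, the total time is $\|I\|^{O(1)}2^{O(G)}$. Finally, $G=O(\log^2T)$ and $T\le4s$. □

*Proof of Corollary 1* We have $s^{O(\log s)}=2^{O(\log^2s)}$. This is polynomial in $\|I\|$ when $\log s=O(\sqrt{\log\|I\|})$. The special cases follow from $s\le2+\log_2\Lambda$. □

## 7 Summary and conclusions

With a fixed number of processor types and deadlines of polylogarithmic bit length, the speedup factor $1+\varepsilon$ of the strongest ILP in [3] can be attained in polynomial time. This holds for any number of processors and uses no additional ones. It covers EDF with arbitrary deadlines and fixed priorities with constrained deadlines.

The exponents in the running time grow very rapidly with $1/\varepsilon$. The result concerns approximability, and we make no claim of practical efficiency.

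It remains open whether a polynomial-time scheme exists for deadlines of unrestricted length, even on identical processors. The only superpolynomial factor in our bound is $2^{O(G)}$, where $G=O(\log^2T)$. One logarithm comes from the range of the costs, and the other from the depth of the merge tree. Removing either would give a polynomial-time approximation scheme for all instances with a fixed number of types.

## References

1. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3):486–504 (1997)
2. N. Bansal, C. Rutten, S. van der Ster, T. Vredeveld, and R. van der Zwaan. Approximating real-time scheduling on identical machines. In *Proc. LATIN 2014*, LNCS 8392, pages 550–561, Springer (2014)
3. S. K. Baruah, V. Bonifaci, R. Bruni, and A. Marchetti-Spaccamela. ILP models for the allocation of recurrent workloads upon heterogeneous multiprocessors. *Journal of Scheduling* (2019)
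4. S. Baruah, A. Mok, and L. Rosier. Preemptively scheduling hard-real-time sporadic tasks on one processor. In *Proc. 11th Real-Time Systems Symposium*, pages 182–190, IEEE (1990)
5. J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358 (1980)
6. V. Bonifaci and A. Wiese. Scheduling unrelated machines of few different types. arXiv:1205.0974 (2012)
7. J.-J. Chen. Partitioned multiprocessor fixed-priority scheduling of sporadic real-time tasks. In *Proc. Euromicro Conf. on Real-Time Systems* (2016). arXiv:1505.04693
8. J.-J. Chen, N. Bansal, S. Chakraborty, and G. von der Brüggen. Packing sporadic real-time tasks on identical multiprocessor systems. In *Proc. ISAAC* (2018). arXiv:1809.04355
9. J.-J. Chen and S. Chakraborty. Resource augmentation for uniprocessor and multiprocessor partitioned scheduling of sporadic real-time tasks. *Real-Time Systems*, 49(4):475–516 (2013)
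10. F. Eisenbrand and T. Rothvoß. A PTAS for static priority real-time scheduling with resource augmentation. In *Proc. ICALP* (2008)
11. F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5):564–568 (2006)
12. X. Han, L. Zhao, Z. Guo, and X. Liu. An improved speedup factor for sporadic tasks with constrained deadlines under dynamic priority scheduling. arXiv:1807.08579 (2018)
13. K. Jansen and L. Rohwedder. On integer programming, discrepancy, and convolution. *Mathematics of Operations Research*, 48(3):1481–1495 (2023)
14. M. Joseph and P. Pandya. Finding response times in a real-time system. *The Computer Journal*, 29(5):390–395 (1986)
15. J. Y.-T. Leung and J. Whitehead. On the complexity of fixed-priority scheduling of periodic, real-time tasks. *Performance Evaluation*, 2(4):237–250 (1982)
16. A. Marchetti-Spaccamela, C. Rutten, S. van der Ster, and A. Wiese. Assigning sporadic tasks to unrelated machines. *Mathematical Programming*, 152:247–274 (2015)
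17. D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474 (1993)
18. A. Wiese, V. Bonifaci, and S. Baruah. Partitioned EDF scheduling on a few types of unrelated multiprocessors. *Real-Time Systems*, 49(2):219–238 (2013)
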